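# Sharp Analysis of Gaussian Kernel Mean Matching under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching (KMM) is usually run with a Gaussian kernel, for which the known error bound is only logarithmic in the sample size when the regression function has finite smoothness. We determine the actual worst-case rate, up to logarithmic factors. If the test density is bounded below on its support, KMM with any fixed bandwidth has error $n^{-1/2}+n^{-s/\kappa}$ for $s$-Hölder regression functions, for all $s$ at once. In dimension $d$, we have $\kappa=d$ on a closed analytic manifold, where KMM is minimax optimal, $\kappa=d+1$ on a smooth domain, and $\kappa=2d$ on a convex polytope. We also prove that in full dimension the weights do not converge to the density ratio: almost all of them equal zero or the cap. This yields the limit distribution of KMM and shows how to make it efficient.

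## 1. Introduction

Under *covariate shift* (Shimodaira, 2000), the training and test inputs have different distributions while the law of the output given the input stays the same. Kernel mean matching (Huang et al., 2007; Gretton et al., 2009) corrects for the shift by choosing bounded weights that bring the training sample close to the test sample in a reproducing kernel Hilbert space (RKHS). Its customary kernel is the Gaussian.

Yu & Szepesvári (2012) analyzed KMM as an estimator of the mean test output. They obtained the parametric rate when the regression function belongs to the RKHS, and slower rates otherwise. For the Gaussian kernel and a regression function of finite smoothness, their bound is a negative power of $\log n$, which they presented as a warning against this kernel. The regression-adjusted estimator of Li et al. (2020) has the same bound in this case. Root-$n$ results for kernel balancing (Wong & Chan, 2018; Kallus, 2020; Hirshberg & Wager, 2021) control the RKHS norm of the regression function, or of the error of a pilot estimate. For the Gaussian kernel this is an analyticity requirement. To our knowledge, neither a polynomial upper bound nor a matching lower bound has been available for Gaussian KMM under finite smoothness.

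We supply both. The table gives the worst-case error over $s$-Hölder regression functions, omitting logarithmic factors in the first three rows and a power of $\log\log n$ in the last.

| Test distribution | Error of Gaussian KMM | Lower bound applies to |
|---|---|---|
| density bounded below on a closed analytic $d$-manifold | $n^{-1/2}+n^{-s/d}$ | every estimator |
| density bounded below on a smooth domain in $\mathbb R^d$ | $n^{-1/2}+n^{-s/(d+1)}$ | KMM |
| density bounded below on a convex polytope in $\mathbb R^d$ | $n^{-1/2}+n^{-s/(2d)}$ | KMM |
| no lower bound on the density | $\log^{-s}n$ | KMM |

The upper bounds (Theorem 2) are for the unmodified algorithm with any fixed bandwidth. It is not told $s$, the support or its dimension. The lower bounds (Theorems 4 and 7) show that what limits Gaussian KMM is the edge of the test distribution. A single isolated test point can make the rate logarithmic.

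The second finding concerns the weights, which are commonly read as an estimate of the density ratio. Whenever the training distribution has a bounded density, all but a vanishing fraction of them equal $0$ or the cap $B$ (Theorem 3). So KMM in effect selects a subsample of size $n/B$. Its asymptotic variance therefore grows linearly with $B$ (Theorem 5), although an exponentially small penalty restores efficiency (Theorem 6).

Our results concern the exact minimizer of the KMM program. Section 4.4 explains what this demands of a numerical solver.

## 2. Preliminaries

### 2.1. Problem Setup

We observe i.i.d. training pairs $(X_i,Y_i)_{i\le n_{\rm tr}}$ with $X_i\sim P$ and, independently, i.i.d. test inputs $(Z_j)_{j\le n_{\rm te}}$ with law $Q$. Put $n=\min\{n_{\rm tr},n_{\rm te}\}$.

**Assumption 1 (Covariate shift assumption)** *The conditional law of the output given the input is the same in both populations. Its mean is $m(x)$ and its variance is $v(x)$.*

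Writing $Qf=\int f\,dQ$, we want to estimate $\mu=Qm$.

**Assumption 2 (Slack assumption)** *The ratio $\beta=dQ/dP$ exists, and $\beta\le B/(1+\eta)$ for some $\eta\in(0,1)$, where $B$ is the cap given to the algorithm.*

Yu & Szepesvári allow $\beta\le B$. Any strictly larger cap satisfies our assumption.

**Assumption 3 (Compactness assumption)** *The inputs lie in the closed unit ball $\mathbb B\subset\mathbb R^D$ and the outputs in $[0,1]$.*

We write $\|\cdot\|_\infty$ for the supremum over $\mathbb B$, $\|\cdot\|_{C^s}$ for the Hölder norm on $\mathbb R^D$, and $\Pi_k$ for the polynomials of total degree at most $k$. Constants $c,C>0$ may depend on $D,B,\eta,s$, the bandwidth, the support and the stated density bounds. They never depend on the sample sizes, the confidence level or $m$.

### 2.2. A Slow Estimator?

For a weight vector $w$, let $\hat P_wf=n_{\rm tr}^{-1}\sum_iw_if(X_i)$, and let $\hat P$ and $\hat Q$ be the two empirical measures. Given a bounded continuous kernel with RKHS $\mathcal H$, KMM computes

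$$\hat\beta\in\mathop{\arg\min}_{w\in[0,B]^{n_{\rm tr}}}\hat L(w),\qquad \hat L(w)=\sup_{\|h\|_{\mathcal H}\le1}\,(\hat Qh-\hat P_wh),\qquad \hat\mu=\frac1{n_{\rm tr}}\sum_i\hat\beta_iY_i. \tag{1}$$

We call $\hat L$ the *residual*. The error splits as

$$\hat\mu-\mu=\frac1{n_{\rm tr}}\sum_i\hat\beta_i\,(Y_i-m(X_i))+(\hat Qm-Qm)+(\hat P_{\hat\beta}m-\hat Qm). \tag{2}$$

The weights do not depend on the outputs. By Hoeffding's inequality, the first two terms together are at most $(1+B)\sqrt{\log(8/\delta)/(2n)}$ in absolute value, with probability at least $1-\delta/2$. We call the third term the *imbalance*. For any feasible $w$ and any $h\in\mathcal H$,

$$|\hat P_wm-\hat Qm|\le\|h\|_{\mathcal H}\,\hat L(w)+(1+B)\|m-h\|_\infty. \tag{3}$$

This scheme is due to Yu & Szepesvári. They bound the residual by comparison with the true ratio, $\hat L(\hat\beta)\le\hat L(\beta)$, where

$$\mathbb E\,\hat L(\beta)^2\le C/n. \tag{4}$$

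### 2.3. A Better Analysis?

The true ratio is a poor competitor in (1). We show that other feasible weights match a large space of functions *exactly*, which makes the residual exponentially small.

Several ideas from approximation theory enter. Belkin (2018) stressed that approximation can beat concentration exponentially for smooth kernels. Positive quadrature rules on scattered or random nodes were built by Mhaskar et al. (2001) and Migliorati & Nobile (2022), and for kernels by Hayakawa et al. (2022). Our sample size condition is the Christoffel function condition of Cohen et al. (2013). The loss at a boundary is related to the fact that $n$ equispaced nodes in an interval support positive rules only up to degree about $\sqrt n$ (Wilson, 1970). Two-valued extremal weights are classical in the Markov moment problem (Krein & Nudelman, 1977).

## 3. Motivation

Suppose we must assess several predictors on a new population from which we have no labels. Taking a predictor's loss as the output turns each assessment into our problem. The conditional expected loss is rarely analytic, so only the logarithmic bound has applied to the Gaussian kernel. That bound gives no usable error bar. Our imbalance bound is polynomial and holds on one event for all regression functions, so a single weight vector serves every predictor.

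KMM weights are also reused as importance weights in other tasks. Li et al. (2020) note that they can be sparse and extreme, and associate this with a large shift. We will see that it happens even when $P=Q$.

## 4. Theoretical Analysis

Except in Lemma 2 and Theorem 1, which hold for any kernel, the kernel is $\exp(-\|x-x'\|^2/(2\sigma^2))$ with $\sigma>0$ fixed.

### 4.1. The population version

With $P$ and $Q$ in place of the samples, the minimal residual is zero and the unique minimizer is $\beta$, because the Gaussian kernel is characteristic. We first ask how much of this survives when the residual is merely small.

Let $g(x)=e^{-\|x\|^2/(2\sigma^2)}$ and $e_\alpha(x)=x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$. The functions $ge_\alpha$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).

**Lemma 1** *For all $k\ge k_0(\sigma,D)$:*

*(a) if $\|h\|_{\mathcal H}\le1$, then $\|h/g-p\|_\infty\le k^{-k/4}$ for some $p\in\Pi_k$;*

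*(b) if $p\in\Pi_k$, then $\|gp\|_{\mathcal H}\le k^k\|p\|_\infty$.*

*Proof:* For (a), truncate the expansion of $h$. Since $\sum_{|\alpha|=j}e_\alpha(x)^2=\|x\|^{2j}/(\sigma^{2j}j!)$, the Cauchy–Schwarz inequality bounds the remainder by $(\sum_{j>k}\sigma^{-2j}/j!)^{1/2}\le k^{-k/4}$.

For (b), expand $p$ in tensor Chebyshev polynomials on a cube inside $\mathbb B$. This shows that the absolute values of its monomial coefficients sum to at most $C^k\|p\|_\infty$. Moreover $\|gx^\alpha\|_{\mathcal H}=\sigma^{|\alpha|}\sqrt{\alpha!}\le C^kk^{k/2}$ for $|\alpha|\le k$. ∎

By Jackson's theorem, some $p\in\Pi_j$ has $\|m/g-p\|_\infty\le C\|m\|_{C^s}j^{-s}$. Take $h=gp$ in (3) and $j=\lfloor t/(2\log t)\rfloor$, so that $j^j\le e^{t/2}$. For $t$ above a constant and any feasible $w$, we get

$$\hat L(w)\le(1+B)e^{-t}\quad\Longrightarrow\quad|\hat P_wm-\hat Qm|\le C\|m\|_{C^s}\Big(\frac{\log t}{t}\Big)^s. \tag{5}$$

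With (4), this gives the rate $(\log\log n/\log n)^s$ for arbitrary distributions.

We also need a qualitative statement. For fixed $P,Q$, feasible weights $w$, and any bounded measurable $f$,

$$\hat L(w)\to0\quad\Longrightarrow\quad\hat P_wf\to Qf, \tag{6}$$

both limits being in probability. This is immediate for $f\in\mathcal H$. It extends to all $f$ because $\mathcal H$ is dense in $L^1(P)$, while $|\hat P_w(f-h)|\le B\hat P|f-h|$ and $|Q(f-h)|\le BP|f-h|$.

### 4.2. The empirical version

Let $S$ be a set with $Q(S)=1$, and let $V$ be a finite-dimensional space of measurable functions. We say that $V$ has *leverage* at most $\Lambda\ge1$ if $f(x)^2\le\Lambda\,Qf^2$ for all $f\in V$ and $x\in S$.

**Lemma 2** *There is an absolute constant $c_0>0$ with the following property. Under Assumption 2, if $V$ has leverage at most $\Lambda$ and*

$$B\Lambda\log(16\Lambda/\delta)\le c_0\eta^2n, \tag{7}$$

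*then with probability at least $1-\delta/2$ there are weights with $|w_i-\beta(X_i)|\le\eta\beta(X_i)$ such that $\hat P_wf=\hat Qf$ for all $f\in V$.*

*Proof:* Almost surely, the test points and the training points with $\beta(X_i)>0$ lie in $S$. Let $G$ be the reproducing kernel of $V$ in $L^2(Q)$. On $S$ we have $|G|\le\Lambda$ and $\int G(x,y)^2Q(dx)\le\Lambda$. The identity $f(x)=\int G(x,y)f(y)Q(dy)$ then shows that every $f$ in $V_1=\{f\in V:Q|f|=1\}$ satisfies $|f|\le\Lambda$ on $S$.

For $\phi(u)=u$ or $\phi(u)=|u|$, consider

$$\Delta=\sup_{f\in V_1}|\hat P_\beta\phi(f)-Q\phi(f)|.$$

Let $r=\log(16\Lambda/\delta)$, and let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$(\mathbb E\Delta^r)^{1/r}\le4\Big(\mathbb E\sup_{f\in V_1}|Q(fW)|^r\Big)^{1/r},\qquad W(y)=\frac1{n_{\rm tr}}\sum_i\varepsilon_i\beta(X_i)G(X_i,y).$$

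By Hölder's inequality, $|Q(fW)|\le\Lambda^{1/r}\|W\|_{L^r(Q)}\le e\|W\|_{L^r(Q)}$ for $f\in V_1$. For each $y\in S$, the variance of $W(y)$ and the absolute values of its summands are at most $B\Lambda/n$. Bernstein's moment inequality therefore yields

$$(\mathbb E\Delta^r)^{1/r}\le C\big(\sqrt{rB\Lambda/n}+rB\Lambda/n\big)\le\eta/(4e)$$

when $c_0$ is small. By Markov's inequality, $\Delta\le\eta/4$ except with probability $e^{-r}\le\delta/16$. The same argument applies to $\sup_{f\in V_1}|\hat Qf-Qf|$.

Outside these three exceptional events, every $f\in V_1$ satisfies $\hat Qf-\hat P_\beta f\le\eta/2\le\eta\hat P_\beta|f|$. By homogeneity,

$$\hat Qf\le\hat P_\beta f+\eta\hat P_\beta|f|\qquad\text{for all }f\in V.$$

The right side is the support function of the compact convex set of functionals $\{\hat P_w:|w_i-\beta(X_i)|\le\eta\beta(X_i)\}$ on $V$. Hence this set contains $\hat Q$. ∎

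Define $\epsilon(V)=\sup_{\|h\|_{\mathcal H}\le1}\inf_{f\in V}\sup_S|h-f|$.

**Theorem 1** *Under Assumptions 1–3, for any kernel and any $V$ whose leverage bound satisfies (7), with probability at least $1-\delta$ we have $\hat L(\hat\beta)\le(1+B)\epsilon(V)$ and*

$$|\hat\mu-\mu|\le(1+B)\Big[\sqrt{\frac{\log(8/\delta)}{2n}}+\inf_{h\in\mathcal H}\big\{\epsilon(V)\|h\|_{\mathcal H}+\|m-h\|_\infty\big\}\Big].$$

*Proof:* The weights of Lemma 2 are feasible, vanish outside $S$ and match $V$. Their residual is thus at most $(1+B)\epsilon(V)$, and so is that of $\hat\beta$. Apply (2) and (3). ∎

The algorithm never sees $V$, so we may choose it to suit $Q$.

**Assumption 4 (Geometry assumption)** *$Q$ is supported on $\Omega\subset\mathbb B$ and has a density bounded below with respect to the volume measure of $\Omega$, where one of the following holds:*

*(a) $\Omega$ is a compact real-analytic $d$-dimensional submanifold without boundary, and $\kappa=d$;*

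*(b) $D=d$, $\Omega$ is the closure of a domain with $C^2$ boundary, and $\kappa=d+1$;*

*(c) $D=d$, $\Omega$ is a convex polytope with nonempty interior, and $\kappa=2d$.*

**Theorem 2** *Under Assumptions 1–4, for any bandwidth, any $s>0$ and $n\ge3$, with probability at least $1-\delta$,*

$$|\hat\mu-\mu|\le(1+B)\sqrt{\frac{\log(8/\delta)}{2n}}+C\|m\|_{C^s}\Big(\frac{\log(n/\delta)}{n}\Big)^{s/\kappa}\ell_n,$$

*where $\ell_n=\log^sn$ in case (a) and $\ell_n=1$ otherwise. The second term bounds the imbalance on an event that depends on neither $m$ nor $s$.*

*Proof:* We construct spaces $V_k$ with leverage at most $Ck^\kappa$ on $S=\Omega$. In cases (b) and (c), take $V_k=g\Pi_k$, so that $\epsilon(V_k)\le k^{-k/4}$ by Lemma 1(a). Since $g$ and the density are bounded below, it suffices to prove

$$\sup_\Omega p^2\le Ck^\kappa\int_\Omega p^2\,dx\qquad(p\in\Pi_k).$$

Such inequalities are known (Ditzian & Prymak, 2016), and we recall the short arguments.

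In case (c), let $|p|$ be maximal at $x_0$. Markov's polynomial inequality, applied along segments, shows that $|p|\ge|p(x_0)|/2$ on $x_0+(\Omega-x_0)/(4k^2)$. This set has volume $ck^{-2d}$.

In case (b), $\Omega$ is a union of balls of a fixed radius, so we may assume that it is the unit ball. Regard $p$ as a function on the sphere $\{\|x\|^2+y^2=1\}$. By Bernstein's inequality on great circles, $|p|$ is at least half its maximum on a cap of radius $1/(2k)$. The projection onto the ball is at most two-to-one and has Jacobian $|y|$. The image of the cap thus has volume at least $ck^{-d-1}$.

In case (a), let $V_k$ be spanned by the eigenfunctions of the Laplace–Beltrami operator $\Delta_\Omega$ with frequency at most $k$. The sum of the squares of these orthonormal functions is at most $Ck^d$ everywhere (Hörmander, 1968), which gives the leverage bound. To bound $\epsilon(V_k)$, note that the unit ball of $\mathcal H$ consists of entire functions that are uniformly bounded on compact subsets of $\mathbb C^D$. In analytic charts $\Delta_\Omega$ has analytic coefficients. Applying Cauchy's estimate $j$ times, each time shrinking a complex neighbourhood by $c/j$, gives

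$$\sup_\Omega|\Delta_\Omega^jh|\le C(C_1j)^{2j}.$$

The part of $h$ with frequencies in $(\lambda,2\lambda]$ therefore has supremum at most $C\lambda^{d/2}(C_1j/\lambda)^{2j}$. Take $j=\lfloor k/(eC_1)\rfloor$ and sum over $\lambda=k,2k,4k,\dots$ to get $\epsilon(V_k)\le e^{-ck}$ for large $k$.

In all cases, (7) holds for $k=\lfloor c(n/\log(n/\delta))^{1/\kappa}\rfloor$. Combine the residual bound of Theorem 1 with (2) and (5), taking $t=ck$ in case (a) and $t=\frac14k\log k$ otherwise. If $k$ is below a constant, the claimed imbalance bound is trivial. ∎

Thus Gaussian KMM attains the parametric rate as soon as $s>\kappa/2$. Taking $m\equiv1$ shows that the average weight tends to one faster than any power of $n$. The normalization constraint of Huang et al. (2007), which we omitted from (1), is therefore asymptotically inactive.

### 4.3. The weights

We now show that the loss at the boundary is real. Throughout this subsection,

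$$D=d,\qquad P\text{ has a bounded Lebesgue density},\qquad n=n_{\rm tr}\le n_{\rm te}\le n^2. \tag{8}$$

The argument has two steps. An extreme test point keeps the residual from being too small. A residual that is not too small forces the weights to follow the sign of a polynomial of low degree.

For the first step we use a certificate. Suppose that $p\in\Pi_k$ has $\|p\|_\infty\le k^k$ and that

$$p\ge0\text{ at all test points},\quad p\ge n^4\text{ at one of them},\quad p\le2\text{ at all training points}. \tag{9}$$

For feasible $w$ and large $n$, we then have $\hat Q(gp)-\hat P_w(gp)\ge e^{-1/(2\sigma^2)}n^2-2B\ge1$. By Lemma 1(b), for $k\ge k_0$,

$$\hat L(\hat\beta)\ge k^{-2k}. \tag{10}$$

**Lemma 3** *Under (8), inequality (10) holds with probability $1-o(1)$ for $k=\lceil Cn^{1/\kappa}\log^2n\rceil$ with $\kappa=d+1$. If Assumption 4(c) holds and $P(\Omega)=1$, it also holds with $\kappa=2d$.*

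*Proof:* Let $R$ be the largest norm of a test point and $\tau=(\log n/n)^{2/\kappa}$. From the test sample alone, we choose a test point $z$ and a unit vector $u$ such that

$$E=\{x:\|x\|\le R,\ t(x)\le\tau\},\qquad t(x)=u\cdot(z-x),$$

has $P(E)\le C\log n/n$.

For $\kappa=d+1$, take $z$ of norm $R$ and $u$ with $z=Ru$. Then $E$ is a cap of a ball and has volume at most $C\tau^{(d+1)/2}$. For a polytope, choose $u$ so that $u\cdot x$ is maximized over $\Omega$ at a single vertex. Caps of $\Omega$ of small height $h$ in this direction have volume proportional to $h^d$. With probability $1-o(1)$, the cap of height $\tau$ contains a test point $z$. Then $E\cap\Omega$ lies in the cap of height $2\tau$.

Condition on the test sample. By a Chernoff bound and the bounded density, with probability $1-O(1/n)$:

- at most $J=C\log n$ training points lie in $E$;
- no training point has $|t(X_i)|\le n^{-2}$;
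- no training point has $R^2<\|X_i\|^2\le R^2+n^{-4}$.

With $T_\ell$ the Chebyshev polynomial of degree $\ell$, define

$$q(x)=T_\ell\Big(\frac{2+\tau-2t(x)}{2-\tau}\Big)\prod_{X_i\in E}\frac{u\cdot(X_i-x)}2,\qquad p(x)=q(x)^2\,\big(R^2+n^{-4}-\|x\|^2\big).$$

Consider a training point of norm at most $R$. Either it lies in $E$, where $q$ vanishes at it, or it has $t\in(\tau,2]$, where $|q|\le1$. At the remaining training points $p\le0$. So $p\le2$ on the training sample, and clearly $p\ge0$ on the test sample.

Since $T_\ell(1+\tau)\ge\frac12e^{\ell\sqrt\tau/2}$, the choice $\ell=\lceil C\tau^{-1/2}\log^2n\rceil$ gives

$$|q(z)|\ge\tfrac12e^{\ell\sqrt\tau/2}(2n^2)^{-J}\ge n^4,$$

and hence $p(z)\ge n^4$. Finally, $\deg p\le2\ell+2J+2\le k$ and $\|p\|_\infty\le2\cdot14^{2\ell}\le k^k$. Thus (9) holds. ∎

**Lemma 4** *Assume (8), and let $k\to\infty$ with $k^d=o(n)$. Outside an event of probability $o(1)$, inequality (10) implies that for some $p\in\Pi_{16k}$,*

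$$\hat\beta_i=B\,\mathbf 1\{p(X_i)>0\}\quad\text{for all but }o(n)\text{ indices }i. \tag{11}$$

*Proof:* Let $h$ attain the supremum defining $\hat L(\hat\beta)>0$. The derivative of $\hat L$ in $w_i$ at $\hat\beta$ is $-h(X_i)/n$. By optimality, $\hat\beta_i=B$ where $h(X_i)>0$, and $\hat\beta_i=0$ where $h(X_i)<0$. Also,

$$k^{-2k}\le\hat L(\hat\beta)\le(1+B)\|h/g\|_\infty.$$

Lemma 1(a) gives $p\in\Pi_{16k}$ with $\|h/g-p\|_\infty\le k^{-4k}$. Hence $\|p\|_\infty\ge k^{-3k}$ for large $k$. Moreover, $h$ and $p$ have the same sign outside $F=\{x\in\mathbb B:|p(x)|\le k^{-4k}\}$.

The Remez inequality of Brudnyi & Ganzburg (1973) states that

$$\|p\|_\infty\le\big(4d\,|\mathbb B|/|F|\big)^{\deg p}\sup_F|p|,$$

where $|\cdot|$ denotes volume. It gives $P(F)\le Ck^{-1/16}$. The sets $F$ that can arise form a class of VC dimension $O(k^d)$. Therefore $\hat P(F)\le P(F)+O_P(\sqrt{k^d/n})=o_P(1)$. ∎

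**Theorem 3** *Under Assumptions 1–3 and (8), with probability $1-o(1)$ all but $o(n)$ of the KMM weights equal $0$ or $B$. For fixed $P$ and $Q$, the fraction of nonzero weights tends to $1/B$ in probability, and*

$$\frac1n\sum_i\big(\hat\beta_i-\beta(X_i)\big)^2\to B-Q\beta>0\quad\text{in probability}.$$

*Proof:* The first claim follows from Lemmas 3 and 4 with $\kappa=d+1$. Together with (4) and (6), it gives, for bounded measurable $f$,

$$\frac1n\sum_i\hat\beta_i^2f(X_i)=B\hat P_{\hat\beta}f+o_P(1)\to B\,Qf. \tag{12}$$

The fraction of nonzero weights is $\hat P_{\hat\beta}1/B+o_P(1)\to1/B$. For the last claim, expand the square and use (12), $\hat P_{\hat\beta}\beta\to Q\beta$ and $\hat P\beta^2\to Q\beta$. ∎

So the empirical weights stay away from the unique solution of the population problem. They converge to it only in the weak sense (6). Weights of the form (11) cannot correct a shift that oscillates faster than $p$, and this gives our lower bounds.

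**Theorem 4** *Fix $B>1$ and $s>0$, and let $n=n_{\rm tr}\le n_{\rm te}\le n^2$ be large. There are instances satisfying Assumptions 1–3, with $\|m\|_{C^s}\le1$, noiseless outputs and $\eta$ depending only on $B$, for which the following hold.*

*(i) Given $\Omega$ as in Assumption 4(b) or (c), $P$ is uniform on $\Omega$, $\beta\ge1/2$, and with probability $1-o(1)$,*

$$|\hat\mu-\mu|\ge c\,n^{-s/\kappa}\log^{-2s}n.$$

*(ii) In another instance, $P$ and $Q$ have bounded densities, and with probability at least $1/5$,*

$$|\hat\mu-\mu|\ge c\log^{-s}n.$$

*Proof:* For (i), take $k$ from Lemma 3. For (ii), let $P=(1-1/n)U_0+U_1/n$, where $U_0$ is uniform on $\{\|x\|\le1/4\}$ and $U_1$ is uniform on $\mathbb B\cap\{x_1\ge1/2\}$, and take $k=2\lceil2\log n\rceil$.

In each case, fix a cube on which $P$ has constant density, lying in $\Omega$ or in the support of $U_0$ respectively. Let $b$ be its centre. Let $\chi\not\equiv0$ be a smooth function with values in $[0,1]$, supported in the cube and even in $x_1-b_1$. With a large constant $A$ and $\theta=\min\{1,B-1\}/2$, set

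$$\psi(x)=\chi(x)\sin\big(Ak(x_1-b_1)\big),\qquad Q=(1+\theta\psi)P,\qquad m=a(1+\psi),\qquad a=c(Ak)^{-s}.$$

Then $P\psi=0$ and $\|m\|_{C^s}\le1$. For large $n$ we have $Q\psi=\theta P\psi^2\ge c_1$, where $c_1>0$ does not depend on $A$.

In (i), inequality (10) holds with probability $1-o(1)$ by Lemma 3. In (ii), with probability at least $e^{-1}(1-e^{-1})-o(1)>0.23$, some test point comes from $U_1$ and no training point does. The polynomial $T_{k/2}(4x_1)^2$ then satisfies (9) and is bounded by $8^k\le k^k$, so (10) holds again.

Apply Lemma 4, together with the uniform law of large numbers for $\psi\mathbf 1\{p>0\}$, $p\in\Pi_{16k}$. On the event (10), this gives

$$\hat P_{\hat\beta}\psi=B\int_{\{p>0\}}\psi\,dP+o_P(1).$$

Each line parallel to the first axis meets $\{p>0\}$ in at most $16k+1$ intervals. Integration by parts bounds the integral of $\psi$ over each interval by $C/(Ak)$. For $A$ large, we conclude that $|\hat P_{\hat\beta}\psi|\le c_1/2+o_P(1)$.

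Finally, $\hat P_{\hat\beta}1=1+o_P(1)$ by (4) and (5). Hence

$$\mu-\hat\mu=a\big(Q\psi-\hat P_{\hat\beta}\psi+1-\hat P_{\hat\beta}1\big)\ge a\big(c_1/2-o_P(1)\big).\qquad∎$$

Part (i) matches Theorem 2 up to logarithmic factors. Part (ii) shows that the logarithmic bound of Yu & Szepesvári is essentially sharp under their assumptions alone. In the parametric regime we can identify the limit law.

**Theorem 5** *Let $P,Q$ and the conditional law of the output be fixed. Suppose that Assumptions 1–3, Assumption 4(b) or (c), and (8) hold, that $m\in C^s$ with $s>\kappa/2$, and that $n_{\rm te}/n\to\rho\in[1,\infty]$. Then*

$$\sqrt n\,(\hat\mu-\mu)\Rightarrow\mathcal N\big(0,\ B\,Qv+\rho^{-1}\mathrm{Var}_Q(m)\big).$$

*Proof:* The imbalance in (2) is $o_P(n^{-1/2})$ by Theorem 2. Given all the inputs, $\sqrt n$ times the first term is a sum of independent centred variables bounded by $B/\sqrt n$. Its variance tends to $B\,Qv$ by (12), so Lindeberg's theorem applies conditionally. The second term depends only on the inputs and obeys the usual central limit theorem. Conditioning in the characteristic function shows that the two limits are independent. ∎

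### 4.4. Discussion

The efficient variance for this problem has $Q(\beta v)$ in place of $B\,Qv$ (cf. Hahn, 1998). A generous cap is therefore costly: with no shift and $B=1000$, KMM uses the labels as if it had a thousandth of them. The cost can be removed without changing the kernel.

**Theorem 6** *Let the distributions be fixed and satisfy Assumptions 1–4, with $m\in C^s$, $s>\kappa/2$, $n=n_{\rm tr}$ and $n_{\rm te}/n\to\rho\in[1,\infty]$. Let $\tilde\beta$ minimize*

$$\hat L(w)^2+\frac{\lambda}{n}\sum_iw_i^2\quad\text{over }[0,B]^n,\qquad\lambda=\exp(-n^{1/\kappa}/\log^3n).$$

*Then $n^{-1}\sum_i(\tilde\beta_i-\beta(X_i))^2\to0$ in probability, and $\tilde\mu=n^{-1}\sum_i\tilde\beta_iY_i$ satisfies*

$$\sqrt n\,(\tilde\mu-\mu)\Rightarrow\mathcal N\big(0,\ Q(\beta v)+\rho^{-1}\mathrm{Var}_Q(m)\big).$$

*Proof:* Fix $\eta'\in(0,\eta)$. Apply Lemma 2 with $\eta'$ and $\delta=1/n$ to the spaces from the proof of Theorem 2. With probability $1-o(1)$, this gives feasible weights $w_i\le(1+\eta')\beta(X_i)$ with $\hat L(w)^2=o(\lambda)$. Comparing objective values yields

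$$\hat L(\tilde\beta)^2\le(B^2+o(1))\lambda,\qquad \frac1n\sum_i\tilde\beta_i^2\le(1+\eta')^2P\beta^2+o_P(1).$$

By (5), the imbalance is $o_P(n^{-1/2})$. By (6), $\hat P_{\tilde\beta}\beta\to P\beta^2$. Since $\eta'$ is arbitrary, expanding the square proves the first claim. It follows that $n^{-1}\sum_i\tilde\beta_i^2v(X_i)\to Q(\beta v)$, and we finish as in Theorem 5. ∎

Next we compare KMM with arbitrary estimators. The following bound adapts the moment matching argument of Wu & Yang (2019), which Zeng et al. (2024) used for discrete covariates. We include it to show that the first row of our table cannot be improved.

**Theorem 7** *Let $Q$ be uniform on a set $\Omega$ as in Assumption 4, let $B>1$, and let $n=n_{\rm tr}$ be large. For every estimator and every $n_{\rm te}$, there is an instance satisfying Assumptions 1–3, with $\|m\|_{C^s}\le1$ and $\eta$ depending only on $B$, on which the error exceeds $c\,n^{-s/d}\log^{-2-2s/d}n$ with probability at least $1/3$.*

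*Proof:* Let $L=\lceil\log n\rceil$, and let $\theta$ be as in the proof of Theorem 4. On $[1,L^2]$, the uniform distance from $1$ to the span of $u,\dots,u^L$ equals $1/T_L\big(\frac{L^2+1}{L^2-1}\big)\ge1/9$. By duality, some signed measure $\nu$ of total variation one on $[1,L^2]$ annihilates $u,\dots,u^L$ and has $\int d\nu\ge1/9$.

Choose $M=\lfloor\theta n\rfloor$ disjoint balls $C_j$ of radius $r\asymp(nL^2)^{-1/d}$, centred in $\Omega$, such that $Q(C_j)\asymp r^d$ and $\lambda_j:=2nQ(C_j)\le L^{-2}$. Let $\phi_j\ge0$ be a fixed smooth bump rescaled to $C_j$, so that $Q\phi_j\asymp r^d$. Draw $u_j$ independently from $|\nu|$, and let $\xi_j$ be the sign of $\nu$ at $u_j$.

Set $u(x)=u_j$ on $C_j$ and $u(x)=1$ elsewhere, and let $P\propto uQ$. Then $\beta\le1+\theta$. Under two hypotheses, let the outputs be Bernoulli with mean

$$m_\pm=\tfrac12\pm cr^s\sum_j\xi_j\phi_j.$$

By Chebyshev's inequality, with probability $1-o(1)$ we have $\pm(Qm_\pm-\frac12)\ge cMr^{s+d}$. This has the claimed order.

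Give the estimator a labelled Poisson sample with input intensity $2nuQ$. With probability $1-o(1)$ it has at least $n$ points, and given their number they are i.i.d. with input law $P$. The balls are independent under each mixture, and an empty ball carries no labels. Expanding the exponential, we see that the total variation distance between the two mixtures on $C_j$ is at most

$$\sum_{i\ge1}\Big|\int e^{-\lambda_ju}\frac{(\lambda_ju)^i}{i!}\,\nu(du)\Big|\le\sum_{\ell>L}\frac{2^\ell}{\ell!}=o(1/n).$$

The test sample has the same law under both hypotheses. Hence the mixtures are at distance $o(1)$, and any estimator fails under one of them with probability at least $1/2-o(1)$. ∎

The term $n^{-1/2}$ is also unavoidable, as two constant regression functions show. On closed analytic manifolds, Gaussian KMM is thus minimax optimal up to logarithms, adapting to both the smoothness and the intrinsic dimension. On domains with boundary it is polynomially suboptimal when $s<d/2$. Indeed, Theorem 2 of Yu & Szepesvári, applied to a Sobolev kernel of order $\tau>d/2$, gives $n^{-s/(2\tau)}$, whose exponent approaches $s/d$.

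Finally, consider a solver that returns weights whose residual is within $\varepsilon$ of the minimum. By (5), the bound of Theorem 2 gains a term of order $(\log\log(1/\varepsilon)/\log(1/\varepsilon))^s$. The polynomial rates thus call for about $n^{1/\kappa}\log n$ bits of accuracy. This is polynomial in $n$, but it eventually exceeds any fixed floating-point format. Theorem 6 also shows that a tiny change in the objective can change the weights completely, so Theorems 3–5 need not describe the output of a low-precision solver.

## 5. Conclusion

We have determined, up to logarithmic factors, the worst-case rate of kernel mean matching with a fixed Gaussian kernel. For test densities bounded below on the supports we considered, it is $n^{-1/2}+n^{-s/\kappa}$, where $\kappa$ is $d$, $d+1$ or $2d$ according to the geometry. Without such a lower bound, the rate can be logarithmic. In full dimension the algorithm selects a subsample instead of estimating the density ratio, which fixes its limit law and its loss of efficiency.

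It remains open to close the logarithmic gaps, to treat a cap that equals $\sup\beta$ exactly, and to extend the lower bounds to other analytic kernels.
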